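\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wtg}{\widetilde g}

\title{A Short Convergence Proof for Encoded Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed least-squares solver can ignore its slowest workers if the data has been encoded with redundancy. Karakus, Sun, Diggavi and Yin showed that gradient descent and L-BFGS then converge linearly to a neighborhood of the optimum, whichever workers are dropped. We derive both of their theorems from a single one-step estimate, which is proved by applying the Cauchy--Schwarz inequality and expanding two squares. The argument uses neither the encoded objective nor its minimizer. For gradient descent it gives the published bound with better constants. For L-BFGS it gives the published bound once the spectral constants of the inverse Hessian estimates are suitably chosen. Such a choice is always available, and an example shows that an arbitrary choice does not work.
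\end{abstract}

\section{Introduction}\label{sec:intro}
A synchronous distributed computation runs at the speed of its slowest node. Karakus, Sun, Diggavi and Yin \cite{KSDY17} address this difficulty for the problem
\begin{align}\label{eq:prob}
\min_{w\in\R^p} f(w):=\|Xw-y\|^2,\qquad X\in\R^{n\times p},\quad y\in\R^n,
\end{align}
by distributing the rows of $(SX,Sy)$, for a tall matrix $S$, and using only the first responses in each iteration. Their main results, Theorems~1 and~2 of \cite{KSDY17}, bound the original objective $f$ along every sample path of gradient descent and of L-BFGS.

The proof in \cite{KSDY17} goes through the encoded problem held by the responding nodes. It locates the minimizer of that problem, establishes strong convexity, proves descent toward that minimizer, and translates the descent back to $f$. For L-BFGS it also uses a bound on the angle through which a positive definite matrix can turn a vector, and a trace--determinant estimate.

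We work with the true error $e=X(w_t-w^*)$ instead. The gradient that the server receives is, up to scale, the exact gradient for a different error vector $v$. An uncoded step therefore contracts $v$, by an eigenvalue computation in which $S$ plays no part. We show that a contraction of $\|v\|^2$ by a factor $q$ gives a recursion for $f$ with rate $q+\epsilon$, where $\epsilon$ is the distortion of the code.

This paper makes three contributions. (i) The estimate just described (Lemma~\ref{lem:step}) takes the place of Lemmas~2--5 of \cite{KSDY17}, and compactness takes the place of the trace--determinant estimate. Only elementary linear algebra and continuity are assumed. (ii) For gradient descent, the encoding multiplies the rate by $1+\epsilon$ instead of $\frac{1+\epsilon}{1-\epsilon}$. (iii) For L-BFGS, we prove linear convergence in the whole range claimed in \cite{KSDY17}, and we specify a choice of constants for which the published formula holds.

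\paragraph{Related work.}
The journal version \cite{KSDY19} adds regularizers and further algorithms, which we do not treat. Its analysis of gradient descent again rests on the minimizers of the encoded problems. Avestimehr, Mousavi Kalan and Soltanolkotabi \cite{AKS18} are closest to us in approach, since they too derive a recursion for the error directly. Their result concerns projected gradient descent with Gaussian encoding, and it bounds the Euclidean parameter error with high probability. Sharp rates for exact line search under a purely relative gradient error are due to de Klerk, Glineur and Taylor \cite{dKGT17}. In our setting the gradient error need not vanish at the optimum, and the line search is also perturbed.

Several of our ingredients are standard. Splitting a sketched Gram matrix into the identity and a small deviation, and using the orthogonality of the optimal residual, are familiar from sketching \cite{PW15} and also appear in \cite{KSDY17}. Comparing a line search with the best constant step is a classical way to obtain Kantorovich's rate for steepest descent; see \cite{KL07} for this rate under a varying preconditioner. That a BFGS update preserves positive definiteness is a textbook fact \cite{NW06}, and explicit norm bounds for L-BFGS matrices that avoid determinants are given in \cite{MAM23}. What we add is Lemma~\ref{lem:step} and the reduction of both theorems to it.

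\section{Encoded Optimization Framework}\label{sec:encoded}
The matrix $S$ is split into row blocks $S_1,\dots,S_m$, and worker $i$ holds $(S_iX,S_iy)$. For $A\subseteq[m]$, let $S_A$ be the stack of the blocks $S_i$ with $i\in A$. In iteration $t\ge0$ the server hears from an arbitrary set $A_t$ of $k$ workers and forms
\begin{align*}
\wtg_t=X^\top S_{A_t}^\top S_{A_t}(Xw_t-y).
\end{align*}
It then picks a direction $d_t$ and a step size $\alpha_t$, and sets $w_{t+1}=w_t+\alpha_td_t$. If $\wtg_t=0$, it sets $w_{t+1}=w_t$. When a line search is used, a second arbitrary set $D_t$ of $k$ workers supplies the curvature, and
\begin{align}\label{eq:ls}
\alpha_t=-\nu\,\frac{d_t^\top\wtg_t}{\|S_{D_t}Xd_t\|^2}
\end{align}
for a back-off factor $\nu$. We omit the normalizing constants of the objective and the gradients, as the proofs in \cite{KSDY17} do.

\section{Algorithms and Convergence Analysis}\label{sec:convergence}
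The hypotheses are those of \cite{KSDY17}. The extreme eigenvalues of $X^\top X$ are $0<\mu\le M$, and for some $0<\epsilon<1$,
\begin{align}\label{eq:rip}
(1-\epsilon)I\preceq S_A^\top S_A\preceq(1+\epsilon)I\qquad\text{whenever }|A|=k.
\end{align}
Let $w^*$ solve \eqref{eq:prob}, and write $f^*=f(w^*)$, $f_t=f(w_t)$ and $\kappa=\frac{1+\epsilon}{1-\epsilon}$. Both theorems of \cite{KSDY17} assert a bound of the form
\begin{align}\label{eq:target}
f_t\le(\kappa\gamma)^tf_0+\frac{\kappa^2(\kappa-\gamma)}{1-\kappa\gamma}\,f^*,\qquad t=1,2,\dots,
\end{align}
where $\gamma\ge0$ depends on the algorithm. It is understood that $\kappa\gamma<1$. This requirement is noted after Theorem~1 in \cite{KSDY17}, and is an explicit hypothesis in \cite[Theorem~2]{KSDY19}. Since $1-\gamma\le\kappa^2(\kappa-\gamma)$, summing a geometric series shows that \eqref{eq:target} follows from
\begin{align}\label{eq:rec}
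f_{t+1}\le\kappa\gamma f_t+(1-\gamma)f^*\qquad\text{for all }t\ge0.
\end{align}

\paragraph{Gradient descent.} Here $d_t=-\wtg_t$ and the step size is constant.

\begin{theorem}\label{th:gd}
Assume \eqref{eq:rip}. Let $\alpha_t=\frac{2\zeta}{M(1+\epsilon)}$ with $0<\zeta\le1$, and put $\gamma_1=1-\frac{4\mu\zeta(1-\zeta)}{M(1+\epsilon)}$. For every sequence $\{A_t\}$, gradient descent satisfies
\begin{align*}
f_{t+1}\le(1+\epsilon)\gamma_1f_t+(1-\gamma_1)f^*.
\end{align*}
In particular, if $\kappa\gamma_1<1$, then \eqref{eq:target} holds with $\gamma=\gamma_1$.
\end{theorem}

The proof is in Appendix~\ref{ap:proofs}. The last assertion is Theorem~1 of \cite{KSDY17}, and the recursion improves both its rate and its limiting value.

\paragraph{Limited-memory BFGS.}
Following the multi-batch method of \cite{BNT16}, the algorithm of \cite{KSDY17} measures curvature on the workers that respond twice in a row. For $t\ge1$, let $\breve S_t=S_{A_t\cap A_{t-1}}$, and assume that for some $\delta>0$,
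\begin{align}\label{eq:overlap}
\breve S_t^\top\breve S_t\succeq\delta I\qquad\text{for all }t\ge1.
\end{align}
The curvature pairs are
\begin{align*}
u_t=w_t-w_{t-1},\qquad r_t=H_tu_t,\qquad\text{where }H_t=\frac{k}{|A_t\cap A_{t-1}|}X^\top\breve S_t^\top\breve S_tX.
\end{align*}
The inverse Hessian estimate $B_t$ is built from the initial matrix $\frac{r_t^\top r_t}{r_t^\top u_t}I$ by applying the update
\begin{align}\label{eq:bfgs}
B\mapsto V^\top BV+\frac{uu^\top}{r^\top u},\qquad V=I-\frac{ru^\top}{r^\top u},
\end{align}
for at most $\sigma$ stored pairs $(u,r)=(u_j,r_j)$, where $\sigma$ is the memory length. To cover the cases in which these formulas are undefined, we skip pairs with $u_j=0$, and take the initial matrix to be $I$ if $t=0$ or $u_t=0$. The direction is $d_t=-B_t\wtg_t$, and the step size is \eqref{eq:ls} with $\nu=\frac{1-\epsilon}{1+\epsilon}$.

The next statement is Lemma~1 of \cite{KSDY17}. We reprove it in Appendix~\ref{ap:lemmas}.

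\begin{lemma}\label{lem:B}
Under \eqref{eq:overlap}, there are $0<c_1\le c_2$, independent of the sample path, with $c_1I\preceq B_t\preceq c_2I$ for all $t$.
\end{lemma}

\begin{theorem}\label{th:lbfgs}
Assume \eqref{eq:rip} and \eqref{eq:overlap}. Let $c_1,c_2$ be any constants as in Lemma~\ref{lem:B}, put $\gamma_2=1-\frac{4\mu c_1c_2}{M(c_1+c_2)^2}$, and suppose that $\kappa\gamma_2<1$. For all sequences $\{A_t\}$ and $\{D_t\}$, L-BFGS satisfies
\begin{align*}
f_{t+1}\le\lambda f_t+(1-\gamma_2)f^*,\qquad\text{where }\lambda=1-\nu(1-\gamma_2-\epsilon)<1.
\end{align*}
If $\gamma_2\ge\gamma_0:=\frac14(1-\epsilon)(3-\epsilon)$, then \eqref{eq:target} holds with $\gamma=\gamma_2$. One can always arrange $\gamma_2\ge\gamma_0$, while keeping $\kappa\gamma_2<1$, by increasing $c_2$.
\end{theorem}

The proof is in Appendix~\ref{ap:proofs}. The constants in Theorem~2 of \cite{KSDY17} are specified only through the existence statement of Lemma~\ref{lem:B}, and the algorithm does not use them. Theorem~\ref{th:lbfgs} therefore recovers that theorem with no further assumption on the data, the code or the stragglers. Since $\gamma_0<\frac34$, no adjustment of $c_2$ is needed if $M\ge4\mu$ or $c_2\ge14c_1$.

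The stronger reading, in which \eqref{eq:target} holds for \emph{every} valid pair $c_1,c_2$, is false. Take $n=p=1$, $X=1$, $y=0$, $w_0=1$, $m=3$, $k=2$ and $S_i=1/\sqrt2$. Then \eqref{eq:rip} and \eqref{eq:overlap} hold and $B_t=1$ for all $t$. The choice $c_1=c_2=1$ gives $\gamma_2=0$, so \eqref{eq:target} would force $f_t=0$ for $t\ge1$. In fact $f_t=(1-\nu)^{2t}>0$.

\paragraph{Generalizations.}
The proofs use \eqref{eq:rip} only as an inequality between quadratic forms on the span of $y$ and the columns of $X$, and only for the sets $A_t,D_t$ that occur. These sets may be chosen by an adversary who sees the iterates.

\begin{thebibliography}{9}
\bibitem{KSDY17} C.~Karakus, Y.~Sun, S.~Diggavi and W.~Yin. Straggler mitigation in distributed optimization through data encoding. In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1711.04969.
\bibitem{KSDY19} C.~Karakus, Y.~Sun, S.~Diggavi and W.~Yin. Redundancy techniques for straggler mitigation in distributed optimization and learning. \emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1803.05397.
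\bibitem{AKS18} A.~S. Avestimehr, S.~M. Mousavi Kalan and M.~Soltanolkotabi. Fundamental resource trade-offs for encoded distributed optimization. arXiv:1804.00217, 2018.
\bibitem{dKGT17} E.~de Klerk, F.~Glineur and A.~B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. \emph{Optimization Letters}, 11, 2017. arXiv:1606.09365.
\bibitem{PW15} M.~Pilanci and M.~J. Wainwright. Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Transactions on Information Theory}, 61(9), 2015.
\bibitem{KL07} A.~V. Knyazev and I.~Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM Journal on Matrix Analysis and Applications}, 29(4), 2007. arXiv:math/0605767.
\bibitem{NW06} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.
\bibitem{MAM23} F.~Mannel, H.~O. Aggrawal and J.~Modersitzki. A structured L-BFGS method and its application to inverse problems. arXiv:2310.07296, 2023.
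\bibitem{BNT16} A.~S. Berahas, J.~Nocedal and M.~Tak\'a\v{c}. A multi-batch L-BFGS method for machine learning. In \emph{Advances in Neural Information Processing Systems}, 2016.
\end{thebibliography}

\appendix
\section{Lemmas}\label{ap:lemmas}
Let $\Pi$ be the orthogonal projection onto the column space $\mathcal X$ of $X$. Since $Xw^*-y$ is orthogonal to $\mathcal X$, every $w$ satisfies
\begin{align*}
\Pi(Xw-y)=X(w-w^*),\qquad f(w)-f^*=\|X(w-w^*)\|^2.
\end{align*}
Fix an iteration $t$, and define
\begin{align}\label{eq:v}
v=\frac{1}{1+\epsilon}\,\Pi S_{A_t}^\top S_{A_t}(Xw_t-y)\in\mathcal X,\qquad\text{so that}\qquad\wtg_t=(1+\epsilon)X^\top v.
\end{align}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:rip}. If $w\in\R^p$ and $q\ge0$ satisfy $\|v+X(w-w_t)\|^2\le q\|v\|^2$, then
\begin{align*}
f(w)\le(q+\epsilon)f_t+\frac{1-q}{1+\epsilon}f^*.
\end{align*}
\end{lemma}

\begin{proof}
Let $e=X(w_t-w^*)$. Write $X(w-w^*)$ as the sum of $v+X(w-w_t)$ and $e-v$. The triangle and Cauchy--Schwarz inequalities give
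\begin{align*}
f(w)-f^*\le\big(\sqrt q\,\|v\|+\|e-v\|\big)^2\le(q+\epsilon)\Big(\|v\|^2+\frac1\epsilon\|e-v\|^2\Big).
\end{align*}
Now $v=\frac{e+\epsilon\xi}{1+\epsilon}$, where $\xi=\frac1\epsilon\Pi(S_{A_t}^\top S_{A_t}-I)(Xw_t-y)$, and $\|\xi\|^2\le f_t$ by \eqref{eq:rip}. In the last factor the cross terms cancel:
\begin{align*}
\|v\|^2+\frac1\epsilon\|e-v\|^2=\frac{\|e+\epsilon\xi\|^2+\epsilon\|e-\xi\|^2}{(1+\epsilon)^2}=\frac{\|e\|^2+\epsilon\|\xi\|^2}{1+\epsilon}\le f_t-\frac{f^*}{1+\epsilon}.
\end{align*}
Combining the two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Each $H_t$ is positive definite by \eqref{eq:overlap}, and is one of finitely many matrices, since it is determined by a subset of $[m]$. Scaling a pair $(u,r)$ changes neither the initial matrix nor the update \eqref{eq:bfgs}, so we may take $\|u\|=1$. All pairs then lie in a fixed compact set on which $r^\top u>0$.

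For such pairs the initial matrix is positive definite, and \eqref{eq:bfgs} preserves this property. Indeed, if $(Vx)^\top B(Vx)+(u^\top x)^2/(r^\top u)=0$, then $u^\top x=0$ and $x=Vx=0$. As $B_t$ is given by one of finitely many continuous functions of at most $\sigma+1$ pairs, it lies in a fixed compact set of positive definite matrices.
\end{proof}

\section{Proofs of Theorem 1 and Theorem 2}\label{ap:proofs}
We keep the vector $v$ of \eqref{eq:v}. On $\mathcal X$, the eigenvalues of $XX^\top$ lie in $[\mu,M]$.

\subsection{Proof of Theorem 1}
By \eqref{eq:v}, $v+X(w_{t+1}-w_t)=\big(I-\frac{2\zeta}{M}XX^\top\big)v$. For $x\in[\mu/M,1]$,
\begin{align*}
(1-2\zeta x)^2=1-4\zeta x(1-\zeta x)\le1-4\zeta(1-\zeta)\frac{\mu}{M}=:q.
\end{align*}
So Lemma~\ref{lem:step} applies to $w_{t+1}$. It gives the stated recursion, because $q+\epsilon=(1+\epsilon)\gamma_1$ and $\frac{1-q}{1+\epsilon}=1-\gamma_1$. Since $1+\epsilon\le\kappa$, we obtain \eqref{eq:rec}. \qed

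\subsection{Proof of Theorem 2}
Suppose that $\wtg_t\ne0$, so that $z=Xd_t\ne0$. Let $\bar\alpha=-z^\top v/\|z\|^2$ be the minimizer of $\alpha\mapsto\|v+\alpha z\|$, and let $\bar w=w_t+\bar\alpha d_t$. By \eqref{eq:ls}, \eqref{eq:v} and \eqref{eq:rip},
\begin{align*}
w_{t+1}=(1-\theta)w_t+\theta\bar w,\qquad\text{where }\theta=\frac{(1-\epsilon)\|z\|^2}{\|S_{D_t}z\|^2}\in[\nu,1].
\end{align*}
The vector $z$ is a nonzero multiple of $Tv$, where $T=XB_tX^\top$. On $\mathcal X$, the eigenvalues of $T$ lie in $[a,b]:=[\mu c_1,Mc_2]$. By the minimality of $\bar\alpha$, and because $a+b\le M(c_1+c_2)$,
\begin{align*}
\|v+X(\bar w-w_t)\|^2\le\Big\|v-\frac{2}{a+b}Tv\Big\|^2\le\Big(1-\frac{4ab}{(a+b)^2}\Big)\|v\|^2\le\gamma_2\|v\|^2.
\end{align*}
Thus Lemma~\ref{lem:step} applies to $\bar w$ with $q=\gamma_2$. If $\wtg_t=0$, then $v=0$ and the same is true with $\bar w=w_t$ and $\theta=1$. In both cases, convexity of $f$ gives
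\begin{align*}
f_{t+1}\le(1-\theta)f_t+\theta\big[(\gamma_2+\epsilon)f_t+(1-\gamma_2)f^*\big]\le\lambda f_t+(1-\gamma_2)f^*.
\end{align*}
The last step uses $\nu\le\theta\le1$ and $\gamma_2<1/\kappa<1-\epsilon$, which also shows that $\lambda<1$.

Finally, $\kappa\gamma_2-\lambda=\frac{4\epsilon}{1-\epsilon^2}(\gamma_2-\gamma_0)$, so \eqref{eq:rec} holds when $\gamma_2\ge\gamma_0$. If $\gamma_2<\gamma_0$, increase $c_2$ until $\gamma_2=\gamma_0$, which is possible since $\gamma_2\to1$ as $c_2\to\infty$. The bounds of Lemma~\ref{lem:B} remain valid, and $\kappa\gamma_0=1-\frac14(1-\epsilon)^2<1$. \qed

\end{document}
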